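# DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS: FINITE LENGTH AND CONVERGENCE OF THE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

Dykstra's algorithm stores one correction term for each constraint. We determine when these terms converge. The setting is that of finitely many closed convex sets in Euclidean space and a very strictly convex Legendre function whose conjugate has open domain; the intersection of the sets must meet the interior of the domain of the function. The corrections converge if and only if the iterates have finite length, and this happens if and only if the best approximation problem has a Lagrange multiplier. The result comes from a theorem on cyclic block coordinate minimization, for objectives in which a very strictly convex function with open domain couples injective linear images of the blocks. Whenever a minimizer exists, the iterates converge with finite length, for arbitrary closed convex block penalties. The proof rests on a length bound for descent paths governed by a non-symmetric positive definite matrix.

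*Keywords:* Best approximation; Block coordinate descent; Bregman projection; Burg entropy; Dykstra's algorithm; Finite length; Lagrange multiplier; Self-contracted curve

*Mathematics Subject Classifications 2020:* Primary: 90C25; Secondary: 41A29, 52A41, 65K05

## 1. INTRODUCTION

Our standing assumptions are that

> $E=\mathbb R^J$ is a Euclidean space, and $C_1,\dots,C_N$ are closed convex subsets of $E$ with intersection $C$,

and that

> $f$ is a Legendre function on $E$, with $C\cap\operatorname{int}(\operatorname{dom}f)\ne\emptyset$ and $x_0\in\operatorname{int}(\operatorname{dom}f)$.

The *Bregman projection* $x^*$ of $x_0$ onto $C$ is the minimizer over $C$ of
$$D_f(x,x_0):=f(x)-f(x_0)-\langle\nabla f(x_0),x-x_0\rangle .$$
A *multiplier* for this problem is a tuple $(u_1,\dots,u_N)$ such that
$$u_i\in N_{C_i}(x^*)\quad\text{for all }i,\qquad u_1+\dots+u_N=\nabla f(x_0)-\nabla f(x^*).$$
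We study two related algorithms.

1. *Dykstra's algorithm with Bregman projections* computes $x^*$. Extend $(C_n)$ periodically, start from $q_{1-N}=\dots=q_0=0$, and for $n\ge1$ let
$$\begin{aligned}x_n&:=\operatorname*{argmin}_{x\in C_n}\big\{f(x)-\langle\nabla f(x_{n-1})+q_{n-N},x\rangle\big\},\\ q_n&:=\nabla f(x_{n-1})+q_{n-N}-\nabla f(x_n).\end{aligned}\tag{1}$$
If $f$ is co-finite, then $x_n$ is the Bregman projection onto $C_n$ of $\nabla f^*(\nabla f(x_{n-1})+q_{n-N})$. Convergence of $(x_n)$ to $x^*$ is due to Boyle and Dykstra [8] for $f=\frac12\|\cdot\|^2$, to Censor and Reich [10] for halfspaces, and to Bauschke and Lewis [3] for general sets and co-finite, very strictly convex $f$. The proofs in [3, 8] show that the steps are square summable and that the *corrections* $q_n$ are $O(\sqrt n)$. They do not decide whether the corrections find a multiplier when there is one.

2. *Cyclic block coordinate descent* minimizes a function
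$$F(u):=\varphi(A_1u_1+\dots+A_Nu_N)+g_1(u_1)+\dots+g_N(u_N)\tag{2}$$
over $u_1,\dots,u_N$ in turn. Here $\varphi$ is smooth and convex, and the $g_i$ are convex. The corrections in (1) are the iterates of this method on the dual problem [15, 17, 23]. Since $F$ may have an unbounded set of minimizers, convergence of the iterates is delicate. Luo and Tseng [18] proved it for box constraints. Later proofs use error bounds or the Kurdyka–Łojasiewicz inequality [1, 25, 26], which convex functions need not satisfy [6].

*We prove that no regularity of the functions $g_i$ or of the sets $C_i$ is needed.* If $\varphi$ is very strictly convex with open domain, the $A_i$ are injective, and $F$ has a minimizer, then the iterates converge to a minimizer and have *finite length*: their steps are absolutely summable (Theorem 3.2). For very strictly convex $f$ with $\operatorname{dom}f^*$ open, this gives (Theorem 3.3)

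> a multiplier exists $\iff$ the corrections converge $\iff$ $\sum_n\|x_n-x_{n-1}\|<+\infty$.

One sweep through the blocks resembles a gradient step taken with respect to a block triangular matrix $M$. For symmetric $M$, short steps of this kind decrease the distance to every later iterate. Such *self-contracted* sequences have finite length when bounded [12, 19, 22]. A triangular matrix gives no such monotonicity, and our main task is to bound the length without it (Theorem 2.6).

Section 2 proves this bound. Section 3 derives the two convergence theorems and compares them with earlier work. Section 4 treats orthogonal projections, the Burg entropy (left open in [3, Remark 3.4]), block proximal gradient steps, and the heavy ball method.

Our convex analysis follows Rockafellar [21]. We write $f^*$ for the conjugate of $f$, $\iota_S^*$ for the support function of a set $S$, $N_S$ for its normal cone, and $P_W$ for the orthogonal projection onto a subspace $W$. All spaces are finite-dimensional, except in Remark 4.2.

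## 2. TOOLS

### 2.1. Legendre and Very Strictly Convex Functions

A closed convex proper function is *Legendre* if it is essentially smooth and essentially strictly convex [21, Section 26]. As in [3], it is *very strictly convex* if it is twice continuously differentiable, with positive definite Hessian, on the nonempty interior of its domain.

**Fact 2.1** ([21, Theorems 26.1 and 26.5], [2, Theorem 3.12 and Proposition 3.16]) The subdifferential of $f$ is empty outside $\operatorname{int}(\operatorname{dom}f)$. The gradient $\nabla f$ is a homeomorphism from this set onto $\operatorname{int}(\operatorname{dom}f^*)$, with inverse $\nabla f^*$. The point $x^*$ exists, and it is the only $x\in C\cap\operatorname{int}(\operatorname{dom}f)$ with $\nabla f(x_0)-\nabla f(x)\in N_C(x)$.

By the inverse function theorem, $f^*$ is very strictly convex whenever $f$ is.

**Fact 2.2** ([3, Proposition 2.10]) Let $\varphi$ be very strictly convex and let $Y\subseteq\operatorname{int}(\operatorname{dom}\varphi)$ be compact and convex. There are $\theta,\Theta>0$ such that, for $y,y'\in Y$,
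$$D_\varphi(y,y')\ge\theta\|y-y'\|^2\quad\text{and}\quad\|\nabla\varphi(y)-\nabla\varphi(y')\|\le\Theta\|y-y'\|.$$

### 2.2. Descent Paths

Fix a Euclidean space $X$ of dimension $d$ and a number $\kappa\in(0,1]$. Let $\mathcal M$ be the compact set of linear maps $M:X\to X$ such that
$$\|M\|\le1\quad\text{and}\quad\langle Mv,v\rangle\ge\kappa\|v\|^2\quad\text{for all }v\in X.$$
Symmetry is not required. The constants in Propositions 2.4 and 2.5 and in Theorem 2.6 may depend on $d$ and $\kappa$, but they are uniform over $M\in\mathcal M$ and over all paths.

**DEFINITION 2.3** Let $M\in\mathcal M$ and $\varepsilon\in[0,1]$. A finite sequence $u^0,\dots,u^n$ in $X$, with steps $\Delta^k:=u^{k+1}-u^k$, is an *$\varepsilon$-path* for $M$ if there are vectors $p^k$ such that
$$\|p^k-M\Delta^k\|\le\varepsilon\|\Delta^k\|\quad\text{and}\quad\langle p^k,u^l-u^k\rangle\ge\kappa\|\Delta^k\|^2\qquad(0\le k<l\le n).\tag{3}$$

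For $0\le a\le b\le n$, put
$$L(a,b):=\sum_{a\le k<b}\|\Delta^k\|,\qquad R(a,b):=\operatorname{diam}\{u^a,\dots,u^b\},\qquad K_b:=\operatorname{conv}\{u^b,\dots,u^n\}.$$
Every run of consecutive terms of an $\varepsilon$-path is an $\varepsilon$-path. We have $\|p^k\|\le2\|\Delta^k\|$, and $u^l$ may be replaced in (3) by any point of $K_{k+1}$.

We shall also use the following *packing bound*, obtained by comparing volumes. A subset of $X$ of diameter at most $R$ contains at most $(1+2R/r)^d$ points whose mutual distances are at least $r$.

The first result says that a run of controlled length cannot stay close to the convex hull of its future.

**PROPOSITION 2.4** *For each $B\ge1$ there is $\delta=\delta(B)\in(0,1)$ with the following property. If a $\delta$-path satisfies $0<L(a,b)\le B\,R(a,b)$, then*
$$\operatorname{dist}(u^k,K_b)\ge\delta R(a,b)\quad\text{for some }k\text{ with }a\le k<b.$$

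*Proof* Otherwise there are counterexamples for a sequence of values $\delta\to0$. Normalize each one so that $u^a=0$ and $R(a,b)=1$. Every $u^l$ with $a\le l\le b$ lies within $\delta$ of $K_b$, and $K_b\subseteq K_{k+1}$ for $k<b$. Thus (3) gives
$$\langle M\Delta^k,u^l-u^k\rangle\ge\kappa\|\Delta^k\|^2-3\delta\|\Delta^k\|\qquad(a\le k<b,\ a\le l\le b).$$
The choice $l=k$ shows that $\|\Delta^k\|\le3\delta/\kappa$.

Let $\gamma_\delta:[0,1]\to X$ traverse the polygon $u^a,\dots,u^b$ at constant speed, which is at most $B$. For every $s$ and all but finitely many $t$, the preceding bounds yield
$$\langle M\gamma_\delta'(t),\gamma_\delta(s)-\gamma_\delta(t)\rangle\ge-9B\delta/\kappa .$$
Along a subsequence, the matrices converge to some $\bar M\in\mathcal M$, the curves converge uniformly to a Lipschitz curve $\gamma$, and their derivatives converge to $\gamma'$ weakly in $L^2$. The range of $\gamma$ has diameter $1$. Taking $s=t-\tau$, integrating, and passing to the limit, we obtain
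$$\int_\tau^1\langle\bar M\gamma'(t),\gamma(t)-\gamma(t-\tau)\rangle\,dt\le0\qquad(0<\tau<1).$$
Divide by $\tau$ and let $\tau\downarrow0$. Dominated convergence gives $\kappa\int_0^1\|\gamma'\|^2\le0$, so $\gamma$ is constant. This is a contradiction. ∎

### 2.3. Length and Diameter

For a subspace $W$ of $X$, define
$$V_W(a,b):=\sum_{a\le k<b}\|P_WM\Delta^k\|.$$
We first bound the length with this quantity as an error term, and then remove the dimensions of $W$ one at a time.

**PROPOSITION 2.5** *For each $j\in\{0,\dots,d\}$ there are $\varepsilon_j\in(0,1]$ and $\Gamma_j\ge1$ such that*
$$L(0,n)\le\Gamma_j\big(R(0,n)+V_W(0,n)\big)$$
*for every $\varepsilon_j$-path and every subspace $W$ of dimension $j$.*

*Proof* We use downward induction. For $j=d$, take $\varepsilon_d=1$ and $\Gamma_d=1/\kappa$. Assume the result for $j+1$, and set
$$\omega:=\frac4\kappa,\quad\eta:=\frac{\kappa}{36\,\Gamma_{j+1}},\quad B:=\frac{8\,\Gamma_{j+1}}\kappa,\quad\delta:=\delta(2B),\quad\varepsilon_j:=\min\{\varepsilon_{j+1},\eta,\delta\}.$$
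Fix an $\varepsilon_j$-path and a $j$-dimensional subspace $W$, and write $V:=V_W$.

*Step 1: a potential.* Let
$$\Phi(a):=\max_{a\le b\le n}\big(R(a,b)-\omega V(a,b)\big).$$
Then $0\le\Phi(a)\le R(a,n)$. Since $V$ is additive and $R$ increases with the interval,
$$R(a,b)\le\Phi(a)+\omega V(a,b)\quad\text{and}\quad\Phi(b)\le\Phi(a)+\omega V(a,b)\qquad(a\le b).\tag{4}$$
Suppose $\Phi(a)>0$, and let $b$ attain the maximum. Choose $l$ with $a<l\le b$ such that $v:=u^l-u^a$ has norm at least $R(a,b)/2$. Because $\|P_WMv\|\le V(a,b)\le R(a,b)/\omega$, we have
$$\|v\|\ge\tfrac12\Phi(a)\quad\text{and}\quad\|P_WMv\|\le\tfrac\kappa2\|v\|.\tag{5}$$

*Step 2: cutting the path into pieces.* Put $a_0:=0$ and $r_i:=\Phi(a_i)$. While $a_i<n$, let $a_{i+1}$ be the least $b>a_i$ such that
$$\|u^b-u^{a_i}\|\ge\eta r_i/2.$$
If $r_i=0$, this index is $a_i+1$. If $r_i>0$, it exists and is at most the index $l$ that Step 1 provides for $a=a_i$. Denote the values of $L,R,V$ at $(a_i,a_{i+1})$ by $L_i,R_i,V_i$. By construction and (4),
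$$\eta r_i/2\le R_i\le r_i+\omega V_i.\tag{6}$$
We claim that
$$L_i\le B(R_i+V_i).\tag{7}$$

If $r_i=0$, the piece is a single step and (7) is clear. Otherwise take $l$ and $v$ from Step 1 with $a=a_i$, and put $e:=v/\|v\|$ and $e':=e-P_We$. By (5),
$$\kappa\le\langle Me,e\rangle=\langle P_WMe,e\rangle+\langle Me,e'\rangle\le\kappa/2+\|e'\|.$$
Hence $\|e'\|\ge\kappa/2$. The subspace $W':=W+\mathbb Re$ therefore has dimension $j+1$, and for every $y\in X$,
$$\|P_{W'}y\|\le\|P_Wy\|+\frac{|\langle y,e'\rangle|}{\|e'\|}\le\frac3\kappa\big(\|P_Wy\|+|\langle y,e\rangle|\big).\tag{8}$$
For $a\le k<a_{i+1}$, we have $k<l$ and $\|u^k-u^a\|\le\eta\|v\|$. Thus
$$\langle M\Delta^k,v\rangle=\langle p^k,u^l-u^k\rangle+\langle p^k,u^k-u^a\rangle+\langle M\Delta^k-p^k,v\rangle\ge-3\eta\|\Delta^k\|\,\|v\|.$$
It follows that $|\langle M\Delta^k,e\rangle|\le\langle M\Delta^k,e\rangle+6\eta\|\Delta^k\|$. Summing over the piece gives
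$$\sum_{a_i\le k<a_{i+1}}|\langle M\Delta^k,e\rangle|\le R_i+6\eta L_i.$$
Apply the induction hypothesis to this piece and to $W'$, and use (8):
$$L_i\le\Gamma_{j+1}\Big(R_i+\frac3\kappa(V_i+R_i+6\eta L_i)\Big)\le\frac B2(R_i+V_i)+\frac12L_i.$$
This proves (7).

*Step 3: summing over the pieces.* Call piece $i$ *flat* if $V_i<\eta r_i/2$. For a piece that is not flat, (6) and (7) give
$$L_i\le B(2/\eta+\omega+1)V_i.\tag{9}$$
For a flat piece, (6) and $\omega\eta\le1$ give $V_i<R_i\le2r_i$. Hence
$$0<L_i\le2BR_i\le4Br_i.\tag{10}$$
It remains to bound the sum of the $r_i$ over the flat pieces.

Put $\Psi_i:=r_i+2\omega V(a_i,n)$. For $i\le h$, the second inequality in (4) implies
$$\Psi_i-\Psi_h=r_i-r_h+2\omega V(a_i,a_h)\ge\max\{r_i-r_h,\ \omega V(a_i,a_h)\}.\tag{11}$$
In particular, $(\Psi_i)$ is nonincreasing. Fix an integer $m>(1+16/(\delta\eta))^d$. List the flat pieces as $i_1<\dots<i_t$, and interpret $\Psi_{i_s}$ as $0$ for $s>t$. We claim that
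$$r_{i_s}\le2(\Psi_{i_s}-\Psi_{i_{s+m}})\qquad(1\le s\le t).\tag{12}$$

This is clear if $s+m>t$. Suppose it fails for some $s\le t-m$, and write $i:=i_s$ and $i':=i_{s+m}$. By (11) and (4),
$$r_h>r_i/2\quad\text{for }i\le h\le i',\qquad R(a_i,a_{i'})\le2r_i.$$
In view of (10), Proposition 2.4 applies to each of the $m$ flat pieces $h=i_s,\dots,i_{s+m-1}$. It selects a point of piece $h$ whose distance from $K_{a_{h+1}}$ is at least $\delta R_h\ge\delta\eta r_i/4$. The set $K_{a_{h+1}}$ contains all the points selected later. We thus have $m$ points at mutual distances at least $\delta\eta r_i/4$ in a set of diameter at most $2r_i$. This violates the packing bound, so (12) holds.

Adding the inequalities (12), we get
$$\sum_{s=1}^tr_{i_s}\le2m\Psi_0\le2m\big(R(0,n)+2\omega V(0,n)\big).$$
Together with (9) and (10), this completes the induction. ∎

### 2.4. Length and Chord

To show that an algorithm has bounded iterates, we must replace the diameter by the distance between the endpoints.

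**THEOREM 2.6** *There are $\varepsilon\in(0,1]$ and $\Gamma\ge1$, depending only on $d$ and $\kappa$, such that every $\varepsilon$-path for any $M\in\mathcal M$ satisfies*
$$\sum_{k<n}\|u^{k+1}-u^k\|\le\Gamma\,\|u^n-u^0\|.$$

*Proof* Let $\delta:=\delta(\Gamma_0)$ and $\varepsilon:=\min\{\varepsilon_0,\delta\}$. Proposition 2.5 with $W=\{0\}$ gives $L(0,b)\le\Gamma_0R(0,b)$ for every $b$.

Put $z:=u^n$ and $\rho_0:=\max_k\|u^k-z\|$. We may assume that $\rho_0>0$. Let $\rho_i:=(\delta/2)^i\rho_0$, and fix an integer $m\ge(1+8/\delta)^d$. It suffices to show that $\rho_m<2\|u^0-z\|$, since then
$$L(0,n)\le2\Gamma_0\rho_0\le4\Gamma_0(2/\delta)^m\|u^0-z\|.$$

Suppose instead that $\rho_m\ge2\|u^0-z\|$. For $0\le i\le m$, let $b_i$ be the least index with $\|u^{b_i}-z\|\ge\rho_i$. Then $R(0,b_i)\ge\rho_i/2$, so Proposition 2.4 provides $k_i<b_i$ with
$$\operatorname{dist}(u^{k_i},K_{b_i})\ge\rho_{i+1}.$$
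Set $w_i:=u^{k_i}-z$. As $z\in K_{b_i}$ and $k_i<b_i$, we have $\rho_{i+1}\le\|w_i\|<\rho_i$.

If $h<i$, then $\|w_h\|\ge\rho_i$, and hence $k_h\ge b_i$. So $K_{b_i}$ contains the segment $[z,z+w_h]$, and in particular the point $z+\|w_i\|w_h/\|w_h\|$. Consequently,
$$\left\|\frac{w_i}{\|w_i\|}-\frac{w_h}{\|w_h\|}\right\|\ge\frac{\rho_{i+1}}{\|w_i\|}\ge\frac\delta2 .$$
These $m+1$ unit vectors violate the packing bound. ∎

We shall use the theorem in the following form.

**COROLLARY 2.7** *Let $M:X\to X$ be linear with $\langle Mv,v\rangle>0$ for $v\ne0$, and let $c>0$. There are $\varepsilon,\Gamma>0$, depending only on $M$ and $c$, with the following property. Suppose $F:X\to(-\infty,+\infty]$ is finite at $u^0,\dots,u^n$. Suppose that for each $k<n$ some $p^k$ satisfies $\|p^k-M\Delta^k\|\le\varepsilon\|\Delta^k\|$ and*
$$F(z)\ge F(u^{k+1})+c\|\Delta^k\|^2-\langle p^k,z-u^k\rangle\qquad\text{for all }z\in X.\tag{13}$$
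*Then $\sum_{k<n}\|\Delta^k\|\le\Gamma\|z-u^0\|$ for every $z$ with $F(z)\le F(u^n)$.*

*Proof* After dividing $F$, $M$, $p^k$ and $c$ by $\|M\|$, choose $\kappa\le\min\{1,c\}$ so that $M\in\mathcal M$. Taking $z=u^k$ in (13) shows that the values $F(u^k)$ are nonincreasing. Given $z$ with $F(z)\le F(u^n)$, append $u^{n+1}:=z$ and set $p^n:=M(z-u^n)$. By (13), the extended sequence satisfies (3). Apply Theorem 2.6. ∎

## 3. MAIN RESULT

Let $X=X_1\times\dots\times X_N$ be a product of Euclidean spaces. Let $F$ be given by (2), where

> $\varphi$ is a very strictly convex function on $E$ with open domain, each $A_i:X_i\to E$ is linear and injective, and each $g_i$ is closed, convex and proper.

Write $Au:=\sum_iA_iu_i$ and $g(u):=\sum_ig_i(u_i)$. Starting from $u^0\in\operatorname{dom}F$, the $k$th *sweep* consists of the updates
$$u_i^{k+1}:=\operatorname*{argmin}_{w\in X_i}F(u_1^{k+1},\dots,u_{i-1}^{k+1},w,u_{i+1}^k,\dots,u_N^k),\qquad i=1,\dots,N.\tag{14}$$
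Let $u^{k,i}$ be the point reached after $i$ of these updates, so that $u^{k,0}=u^k$ and $u^{k,N}=u^{k+1}$. Put $y^{k,i}:=Au^{k,i}$ and $\Delta^k:=u^{k+1}-u^k$.

**PROPOSITION 3.1** *Suppose that a compact convex set $Y\subseteq\operatorname{dom}\varphi$ contains $Au$ whenever $F(u)\le F(u^0)$. Then (14) is well defined. There is $c>0$ such that (13) holds for every $k$, with*
$$p_i^k:=A_i^{T}\big(\nabla\varphi(y^{k,i})-\nabla\varphi(y^{k,0})\big).$$
*Moreover, $\|p^k\|=O(\|\Delta^k\|)$ and $F(u^k)\downarrow\inf F$.*

*Proof* Since $A_i$ is injective, each problem in (14) has a strictly convex objective with a nonempty compact sublevel set. It therefore has a unique solution, and all $y^{k,i}$ lie in $Y$. The optimality condition is
$$-A_i^T\nabla\varphi(y^{k,i})\in\partial g_i(u_i^{k+1}).$$
Add the resulting subgradient inequality for $g$ at $u^{k+1}$ to the gradient inequality for $\varphi\circ A$ at $u^k$. This gives
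$$F(z)\ge F(u^{k+1})+c_k-\langle p^k,z-u^k\rangle,\qquad c_k:=\langle p^k,\Delta^k\rangle-D_\varphi(y^{k,N},y^{k,0}).$$
Because $A_i\Delta_i^k=y^{k,i}-y^{k,i-1}$, expanding $c_k$ yields
$$c_k=\sum_{i=1}^ND_\varphi(y^{k,i-1},y^{k,i})\ge\theta\sum_{i=1}^N\|A_i\Delta_i^k\|^2,$$
with $\theta$ from Fact 2.2. Injectivity now gives (13). The same fact gives $\|p^k\|=O(\|\Delta^k\|)$.

The last assertion is proved by the device of Boyle and Dykstra [8]. We may assume that $(F(u^k))$ is bounded below. Then (13) with $z=u^k$ shows that $\sum_k\|\Delta^k\|^2<+\infty$. Hence $\|u^k\|=O(\sqrt k)$ and $\liminf_k\sqrt k\,\|\Delta^k\|=0$. For each fixed $z\in\operatorname{dom}F$,
$$F(u^{k+1})-F(z)\le\|p^k\|\,\|z-u^k\|,\tag{15}$$
and the right side has limit inferior $0$. Thus $\lim_kF(u^k)\le F(z)$. ∎

**THEOREM 3.2** *Under the assumptions on $\varphi$, $A_i$ and $g_i$ stated above, suppose that $F$ has a minimizer. Then, for every $u^0\in\operatorname{dom}F$, the iteration (14) is well defined,*
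$$\sum_k\|u^{k+1}-u^k\|<+\infty,$$
*and $(u^k)$ converges to a minimizer. Furthermore, $\sum_k(F(u^k)-\min F)<+\infty$, and so $F(u^k)-\min F=o(1/k)$.*

*If $\varphi$ is quadratic, the length is at most $\Gamma\operatorname{dist}(u^0,\operatorname{argmin}F)$, where $\Gamma$ depends only on $\nabla^2\varphi$ and $A_1,\dots,A_N$.*

*Proof* Let $z$ be a minimizer and put $\bar y:=Az$. Since $-A^T\nabla\varphi(\bar y)\in\partial g(z)$,
$$F(u)-\min F\ge D_\varphi(Au,\bar y)\qquad\text{for all }u.\tag{16}$$
The closed convex function $D_\varphi(\cdot,\bar y)$ has a unique minimizer. Its sublevel sets are therefore compact [21, Corollary 8.7.1], and they lie in $\operatorname{dom}\varphi$. So Proposition 3.1 applies. Together with (16) and Fact 2.2, it shows that $y^{k,i}\to\bar y$ for every $i$.

Let $H:=\nabla^2\varphi(\bar y)$, and define a block triangular map $M$ on $X$ by
$$(Mv)_i:=A_i^TH\sum_{j\le i}A_jv_j.$$
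It is positive definite, because
$$\langle Mv,v\rangle=\tfrac12\langle HAv,Av\rangle+\tfrac12\sum_i\langle HA_iv_i,A_iv_i\rangle .$$
Take $\varepsilon$ and $\Gamma$ from Corollary 2.7 for this $M$ and the constant $c$ of Proposition 3.1. We have $y^{k,i}-y^{k,0}=\sum_{j\le i}A_j\Delta_j^k$, and $\nabla^2\varphi$ is continuous at $\bar y$. Hence there is $k_0$ such that
$$\|p^k-M\Delta^k\|\le\varepsilon\|\Delta^k\|\qquad(k\ge k_0).$$
Applying the corollary to $u^{k_0},\dots,u^n$ and letting $n\to\infty$, we obtain
$$\sum_{k\ge k_0}\|\Delta^k\|\le\Gamma\|z-u^{k_0}\|.$$
So $(u^k)$ converges. Its limit is a minimizer because $F$ is closed and $F(u^k)\to\min F$.

The right side of (15) is now summable. Thus the nonincreasing sequence $(F(u^k)-\min F)$ is summable, and consequently it is $o(1/k)$.

If $\varphi$ is quadratic, then $p^k=M\Delta^k$ for all $k$, so we can take $k_0=0$. In this case $M$ and $c$ depend only on $H$ and the $A_i$, and $z$ may be any minimizer. ∎

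We return to Dykstra's algorithm.

**THEOREM 3.3** *In addition to the standing assumptions, suppose that $f$ is very strictly convex and that $\operatorname{dom}f^*$ is open. Then (1) is well defined and $x_n\to x^*$. Let*
$$u^k:=(q_{(k-1)N+1},\dots,q_{kN})$$
*be the tuple of corrections after $k$ cycles. The following are equivalent:*

(i) *A multiplier exists.*

(ii) $\sum_n\|x_n-x_{n-1}\|<+\infty$.

(iii) *The sequence $(u^k)$ converges.*

(iv) *The sequence $(u^k)$ has a bounded subsequence.*

*When these conditions hold, $\lim_ku^k$ is a multiplier, $\sum_n\|x_n-x^*\|^2<+\infty$, and $\|x_n-x^*\|=o(1/\sqrt n)$.*

*Proof* Suppose inductively that $x_{n-1}\in\operatorname{int}(\operatorname{dom}f)$ and $\iota^*_{C_n}(q_{n-N})<+\infty$. On $C_n$, the objective in (1) is at least
$$f-\langle\nabla f(x_{n-1}),\cdot\rangle-\iota^*_{C_n}(q_{n-N}).$$
This function has compact sublevel sets, since $\nabla f(x_{n-1})\in\operatorname{int}(\operatorname{dom}f^*)$. So a minimizer $x_n$ exists. As $C_n$ meets $\operatorname{int}(\operatorname{dom}f)$, the subdifferential sum rule and Fact 2.1 show that every minimizer lies in $\operatorname{int}(\operatorname{dom}f)$. Hence $x_n$ is unique and $q_n\in N_{C_n}(x_n)$. In particular $\iota^*_{C_n}(q_n)<+\infty$, and the induction continues.

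Consider (2) with
$$\varphi(y):=f^*(\nabla f(x_0)-y),\qquad A_i:=I,\qquad g_i:=\iota^*_{C_i}.$$
These data satisfy the assumptions of this section. Put $y_n:=q_{n-N+1}+\dots+q_n$. By (1), $\nabla f(x_n)=\nabla f(x_0)-y_n$, and so
$$-\nabla\varphi(y_n)=x_n\in\partial\iota^*_{C_n}(q_n).$$
This is the optimality condition in (14). Therefore $(u^k)$ is generated by (14) from $u^0=0$.

Similarly, $u$ minimizes $F$ exactly when $x:=-\nabla\varphi(Au)$ is defined and satisfies $x\in C_i$ and $u_i\in N_{C_i}(x)$ for all $i$. By Fact 2.1, this forces $x=x^*$. Thus the minimizers of $F$ are precisely the multipliers.

Let $\bar y:=\nabla f(x_0)-\nabla f(x^*)$ and $F_*:=\varphi(\bar y)+\langle\bar y,x^*\rangle$. Since $x^*$ belongs to every $C_i$,
$$F(u)\ge\varphi(Au)+\langle Au,x^*\rangle=F_*+D_\varphi(Au,\bar y).\tag{17}$$
As in the preceding proof, Proposition 3.1 applies, with $Y$ a sublevel set of $D_\varphi(\cdot,\bar y)$.

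The function $\iota_C^*$ is the closure of the infimal convolution of the $\iota^*_{C_i}$ [21, Theorem 16.4]. Also, $\iota_C^*(\bar y)=\langle\bar y,x^*\rangle$, and $\varphi$ is continuous at $\bar y$. Hence $\inf F=F_*$. By (17) and Fact 2.2,
$$\|x_n-x^*\|^2\le\frac{\Theta^2}{\theta}\big(F(u^k)-F_*\big)\qquad(n\ge kN).\tag{18}$$
It follows that $x_n\to x^*$.

Since $y_n-y_{n-1}=q_n-q_{n-N}$, Fact 2.2 also gives
$$2\theta\|q_n-q_{n-N}\|\le\|x_n-x_{n-1}\|\le\Theta\|q_n-q_{n-N}\|.$$
So (ii) holds exactly when $(u^k)$ has finite length. Theorem 3.2 now yields (i)⇒(ii), and (ii)⇒(iii)⇒(iv) are immediate. Every cluster point of $(u^k)$ minimizes $F$, because $F(u^k)\to\inf F$. This proves (iv)⇒(i) and identifies the limit. The remaining assertions follow from (18) and Theorem 3.2. ∎

**Remark 3.4** We compare the two theorems with earlier results.

- For co-finite $f$, the assertion $x_n\to x^*$ is [3, Theorem 3.2]. Dual formulations of the Bregman algorithm appear in [9, 23]. The equivalence of (i)–(iv) is the new part of Theorem 3.3.
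- For two sets and orthogonal projections, eliminating one dual block gives a proximal gradient method [11]. Finite length then follows from self-contractedness [5]. We know of no earlier proof that the corrections converge under (i) for three or more arbitrary convex sets.
- Luo and Tseng [18] treat box constraints, and Wang and Pong [25] treat cone reducible sets under additional qualifications. These papers obtain linear or other explicit rates for the iterates from the extra structure. We obtain no linear rate. See also [27] for a recent convergence estimate based on the same duality.
- For general nonsmooth block terms, Tseng [24] proves stationarity of cluster points, and the methods of [1, 26] give convergence of bounded sequences under the Kurdyka–Łojasiewicz inequality. Theorem 3.2 assumes neither this inequality nor boundedness.
- The smooth term cannot be arbitrary. Bolte and Pauwels [7] construct a smooth convex function on $\mathbb R^2$ for which exact coordinate minimization does not converge.

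**Remark 3.5** Length bounds for steepest descent curves go back to Manselli and Pucci [19]. Self-contracted curves are treated in [12] for the Euclidean norm and in [22] for all finite-dimensional norms. The accumulation of almost monotone coordinates in Proposition 2.5 is in the spirit of [22]. Angle conditions that hold up to a fixed error are studied in [13], where a sufficiently large error is shown to permit bounded curves of infinite length. The new feature of Theorem 2.6 is that $M$ may have an arbitrarily large skew part relative to its symmetric part. Our constants come from compactness and are not explicit.

## 4. APPLICATIONS

**Example 4.1** (orthogonal projections) Let $f=\frac12\|\cdot\|^2$. Let $\mu$ be the infimum of $\sum_i\|u_i\|$ over all multipliers, with $\mu=+\infty$ if there are none. Then
$$\mu\le\sum_{n\ge1}\|x_n-x_{n-1}\|\le\Gamma\mu,$$
where $\Gamma$ depends only on $J$ and $N$.

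Indeed, $x_{n-1}-x_n=q_n-q_{n-N}$. The upper bound is therefore the quadratic case of Theorem 3.2. If the length is finite, the lower bound follows by applying the triangle inequality to the multiplier $\lim_ku^k$.

For the two tangent disks of [3, Remark 3.5], a multiplier exists only when $x_0$ lies on the line through their centers. From every other starting point, the iterates converge along a path of infinite length.

**Remark 4.2** The constant in Example 4.1 must depend on $J$. In the Hilbert sum of countably many planes, let $C_1$ and $C_2$ be direct sums of lines that meet, in the $j$th plane, at an angle with sine $2^{-j}$. Let the $j$th component of $x_0\in C_1$ have norm $2^{-j}/j$. There is a multiplier whose two entries have $j$th components of norm at most $1/j$.

For subspaces, (1) reduces to alternating projections. The $j$th component of the $n$th step, $n\ge2$, has norm
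$$j^{-1}4^{-j}(1-4^{-j})^{(n-2)/2}.$$
The steps with $4^{j-1}<n-2\le4^j$ thus contribute at least $3/(8j)$ to the length, which is infinite. Truncating to finitely many planes proves the assertion.

The next result gives an algorithmic characterization of the *strong conical hull intersection property* of [14].

**COROLLARY 4.3** *Under the hypotheses of Theorem 3.3, the iterates have finite length for every starting point in $\operatorname{int}(\operatorname{dom}f)$ if and only if*
$$N_C(x)=N_{C_1}(x)+\dots+N_{C_N}(x)\qquad\text{for all }x\in C\cap\operatorname{int}(\operatorname{dom}f).$$

*Proof* The condition guarantees a multiplier for every $x_0$. Conversely, take $x\in C\cap\operatorname{int}(\operatorname{dom}f)$ and $v\in N_C(x)$. For small $t>0$, the starting point $x_0:=\nabla f^*(\nabla f(x)+tv)$ is defined and has $x^*=x$. Finite length gives $tv\in\sum_iN_{C_i}(x)$. The opposite inclusion always holds. ∎

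**Example 4.4** (Burg entropy) Let $f(\xi)=-\sum_j\ln\xi_j$. Here $\operatorname{dom}f^*$ is the open negative orthant. Bauschke and Lewis [3, Remark 3.4] left open whether their recursion, which evaluates $\nabla f^*$ at $\nabla f(x_{n-1})+q_{n-N}$, is well defined.

It need not be. In $\mathbb R^2$, take
$$x_0=(1,1),\qquad C_1=\{\xi:6\xi_1-\xi_2=-\tfrac12\},\qquad C_2=\{(1,\tfrac{13}2)\}.$$
Then $x_1=(\frac14,2)$, $q_1=(3,-\frac12)$ and $x_2=(1,\frac{13}2)$. The first coordinate of $\nabla f(x_2)+q_1$ is $2$, so this vector is outside $\operatorname{dom}f^*$. The form (1) avoids the difficulty, and all of Theorem 3.3 applies to it.

Corollary 2.7 also covers the cyclic block proximal gradient method, whose function values are analyzed in [4] for smooth problems.

**THEOREM 4.5** *Let $F(u)=h(u)+\sum_ig_i(u_i)$, where $h:X\to\mathbb R$ is convex and differentiable and each $g_i$ is closed, convex and proper. Suppose that $\nabla_ih$ is $\Lambda_i$-Lipschitz in the $i$th block, and let $0<\gamma_i<2/\Lambda_i$. Starting in $\operatorname{dom}F$, replace (14) by*
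$$u_i^{k+1}:=\operatorname*{argmin}_w\Big\{g_i(w)+\langle\nabla_ih(u^{k,i-1}),w\rangle+\frac{\|w-u_i^k\|^2}{2\gamma_i}\Big\}.$$
*Then $(u^k)$ has finite length and converges to a minimizer of $F$ in each of the following cases:*

(a) *$h$ is twice continuously differentiable and $(u^k)$ has a cluster point. The latter holds if $\operatorname{argmin}F$ is nonempty and bounded.*

(b) *$h$ is quadratic and $F$ has a minimizer.*

*Proof* Put
$$p_i^k:=\Delta_i^k/\gamma_i+\nabla_ih(u^{k,i-1})-\nabla_ih(u^k).$$
Then $-p^k-\nabla h(u^k)\in\partial g(u^{k+1})$. The calculation in Proposition 3.1 applies, now with
$$c_k=\sum_i\Big(\|\Delta_i^k\|^2/\gamma_i-D_h(u^{k,i},u^{k,i-1})\Big).$$
Thus (13) holds with $c:=\min_i(1/\gamma_i-\Lambda_i/2)>0$.

In both cases $(F(u^k))$ is bounded below, so $\Delta^k\to0$. Along any convergent subsequence we then have $p^k\to0$, and (13) shows that the limit is a minimizer.

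Let $z$ be a cluster point in case (a), and any minimizer in case (b). Write $H_{ij}$ for the blocks of $H:=\nabla^2h(z)$, and define
$$(Mv)_i:=v_i/\gamma_i+\sum_{j<i}H_{ij}v_j.$$
Then
$$\langle Mv,v\rangle=\tfrac12\langle Hv,v\rangle+\sum_i\Big(\|v_i\|^2/\gamma_i-\tfrac12\langle H_{ii}v_i,v_i\rangle\Big)\ge c\|v\|^2.$$
Take $\varepsilon$ and $\Gamma$ from Corollary 2.7. In case (b), $p^k=M\Delta^k$, and the corollary gives finite length at once.

In case (a), choose $r>0$ such that $\|p^k-M\Delta^k\|\le\varepsilon\|\Delta^k\|$ whenever $\|u^k-z\|\le r$ and $\|\Delta^k\|\le r$. Choose $k_0$ such that $\|\Delta^k\|\le r$ for $k\ge k_0$ and $(1+\Gamma)\|u^{k_0}-z\|\le r$. If $u^{k_0},\dots,u^{n-1}$ lie within $r$ of $z$, the corollary gives
$$\sum_{k_0\le k<n}\|\Delta^k\|\le\Gamma\|u^{k_0}-z\|.$$
Hence $u^n$ also lies within $r$ of $z$. By induction, the bound holds for every $n$. ∎

**Example 4.6** (heavy ball method) Let $h:E\to\mathbb R$ be convex, with a $\Lambda$-Lipschitz gradient and at least one minimizer. Suppose $0\le\beta<1$ and $0<\gamma<2(1-\beta)/\Lambda$. The iteration
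$$w_{-1}=w_0,\qquad w_{k+1}=w_k-\gamma\nabla h(w_k)+\beta(w_k-w_{k-1})$$
satisfies
$$\sum_k\|w_{k+1}-w_k\|\le\Gamma\operatorname{dist}(w_0,\operatorname{argmin}h),$$
where $\Gamma$ depends only on $J$, $\beta$ and $\gamma\Lambda$.

To see this, put $\lambda:=1-\gamma\Lambda/2>\beta$ and $u^k:=(w_k,w_{k-1})$. Use the standard energy (compare [20])
$$F(w,w'):=\gamma h(w)+\tfrac\lambda2\|w-w'\|^2.$$
Then $-\nabla F(u^k)=M\Delta^k$, where $M(a,b):=(a-(\beta+\lambda)b,\ \lambda b)$. For all $a,b\in E$,
$$\langle M(a,b),(a,b)\rangle-\tfrac{\gamma\Lambda}2\|a\|^2-\tfrac\lambda2\|a-b\|^2\ge\tfrac{\lambda-\beta}2\big(\|a\|^2+\|b\|^2\big).$$
So $M$ is positive definite, and the descent lemma gives $F(u^k)-F(u^{k+1})\ge\frac{\lambda-\beta}2\|\Delta^k\|^2$. By convexity of $F$, (13) holds with $p^k=M\Delta^k$, and Corollary 2.7 applies.

For $\beta=0$, this gives finite length of gradient descent for every constant step below $2/\Lambda$. The self-contractedness arguments of [5, 16] cover steps up to $1/\Lambda$.
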